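\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sel}{\mathbf{s}}
\newcommand{\fk}{\mathcal{FK}}
\newcommand{\FD}[1]{\mathcal{K}(#1)}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\newcommand{\flags}[1]{\mathsf{flags}(#1)}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\LOG}{\mathsf{L}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hdb}{\widehat{\db}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

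\title{A Short Proof of the Dichotomy in Consistent Query Answering
for Primary Keys and Unary Foreign Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent query answering asks whether a query is true in all repairs of an
inconsistent database. In 2022, Hannula and Wijsen determined when this problem has
a first-order rewriting under primary keys, unary foreign keys, and
symmetric-difference repairs. Their theorem covers self-join-free Boolean conjunctive
queries, with foreign keys that are about the query.

We give a shorter proof of the whole theorem, including both lower bounds and the
effective construction of the rewriting. The original proof of rewritability removes
foreign keys through five kinds of reductions. Ours projects the query once, and then
applies a single operation to the database, one relation at a time: delete the blocks
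that take part in no match of the query, and insert the keys that the remaining facts
refer to. What is left is a problem about primary keys alone.
\end{abstract}

\noindent\textbf{Keywords:} consistent query answering $\cdot$ primary key $\cdot$
foreign key $\cdot$ first-order rewriting

\section{Introduction}

A database that violates its integrity constraints can usually be repaired in many
ways. Consistent query answering (CQA)~\cite{ABC} accepts an answer only if all
repairs agree on it. Under primary keys, a repair keeps one fact for each key value.
Foreign keys make matters harder, because a repair may also insert facts.

For example, let the second attribute of $N$ reference $O$, and let
\[
\db=\{N(\underline{a},1),\ N(\underline{a},2),\ O(\underline{1}),\
T(\underline{1}),\ T(\underline{2})\},
\]
with primary keys underlined. There are two repairs. One deletes $N(\underline a,2)$.
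The other deletes $N(\underline a,1)$ and inserts $O(\underline 2)$. Both satisfy the
query $\{N(\underline x,y),O(\underline y),T(\underline y)\}$, the second only because
of the insertion. This example is adapted from~\cite{HW}.

For a query $q$ and a set $\fk$ of foreign keys, the problem of interest is the
following.
\begin{center}
\framebox{\begin{minipage}{0.8\textwidth}
\textsc{Problem} $\cqa{q,\fk}$.\\
\textbf{Input:} A database $\db$.\\
\textbf{Question:} Do all symmetric-difference repairs of $\db$, under the primary keys
and $\fk$, satisfy $q$?
\end{minipage}}
\end{center}
The set $\fk$ is \emph{about} $q$ if it mentions only relations of $q$, and $q$, read as
a database, satisfies it. Hannula and Wijsen proved the following result.

\begin{theorem}[\cite{HW}]\label{thm:intro}
There is an algorithm that, given a self-join-free Boolean conjunctive query $q$ and a
set $\fk$ of unary foreign keys about $q$, decides whether $\cqa{q,\fk}$ is
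first-order definable, and if so outputs a defining sentence.
\end{theorem}

This follows from their main theorem (Theorem~\ref{thm:main} below), which
describes the boundary and gives lower bounds beyond it. We reprove the main
theorem in full, using no lemma of~\cite{HW}. The proof is shorter for three reasons.
\begin{itemize}
\item \emph{No instance has to be shown to be a repair.} Lemma~\ref{lem:repair}
characterizes ``no''-instances by a condition that does not mention minimality. It
replaces the pre-repairs and irrelevantly dangling instances of~\cite{HW}.
\item \emph{One chase is enough.} We describe \emph{obedience}, a central notion
of~\cite{HW}, by one inductive rule, and justify the rule with one finite chase. The
original uses four conditions and three variants of the chase.
\item \emph{There is no induction on the query or on the foreign keys.} In~\cite{HW},
each of five reductions needs a correctness proof and a proof that it preserves the
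hypotheses of the theorem. Here, after one projection (Lemma~\ref{lem:flags}), only
the database changes, and Lemma~\ref{lem:step} justifies every change.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and says which ideas we take from it.
Sections~\ref{sec:prelim} and~\ref{sec:bi} contain the definitions, and
Section~\ref{sec:main} states the main theorem. Its two lower bounds are the subject of
Sections~\ref{sec:l} and~\ref{sec:nl}, and its upper bound of Section~\ref{sec:fo}.
Section~\ref{sec:disc} concludes. Complete proofs are in the appendix.

\section{Related Work}\label{sec:related}

CQA originates with Arenas, Bertossi, and Chomicki~\cite{ABC}. For primary keys and
self-join-free conjunctive queries, the study of first-order rewritings was begun by
Fuxman and Miller~\cite{FM}, continued by Wijsen~\cite{W10}, who introduced attack
graphs, and completed by Koutris and Wijsen~\cite{KW17}, who went on to obtain a full
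complexity classification~\cite{KW21}. Later work on primary keys includes a simple
fixpoint algorithm~\cite{FPSS} and an analysis of combined complexity~\cite{H26}. For
primary and foreign keys together, the only earlier proof of Theorem~\ref{thm:main}
known to us is that of Hannula and Wijsen~\cite{HW}. Like them, we take the
primary-key rewriting from~\cite{KW17}.

Several ingredients of our proof are borrowed. The overwriting argument in
Lemma~\ref{lem:repair} appears in~\cite[Appendix~A]{HW}. The valuations used for
$\LOG$-hardness are those of~\cite{KW17}, and the database used for $\NL$-hardness is
essentially that of~\cite{HW}; in these two parts we mainly shorten the verification.
The chase for inclusion dependencies is classical~\cite{JK}, and it has been made
finite by reusing nulls in~\cite{Ros} and~\cite{HW}. Deleting irrelevant blocks is
akin to purification~\cite{W13}, and related deletions occur in two reductions
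of~\cite{HW}. The last step of Lemma~\ref{lem:step} glues two valuations along a
connected component, as in~\cite[Appendix~E]{HW}. Our contribution is the scheme of
Section~\ref{sec:fo} and its correctness proof, together with the formulations in
Lemma~\ref{lem:repair} and Theorem~\ref{thm:loose}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{HW}. A relation name $R$ has an arity $n$ and a key
length $k$, with $1\le k\le n$. Its \emph{positions} are $(R,1),\dots,(R,n)$, and the
first $k$ are its \emph{key positions}.

\subsection{CQA for Primary Keys}

An \emph{atom} $F$ has a variable or a constant at each position. Its variables form the
set $\vars F$, and those at key positions form $\key F$. A \emph{fact} is an atom with no
variables, and a \emph{database} or \emph{instance} is a finite set of facts. Facts of
one relation with the same key are \emph{key-equal}, and they \emph{conflict} if they are
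also distinct. The classes of key-equal facts of an instance are its \emph{blocks}. An
instance without conflicts is \emph{key-consistent}. A \emph{key-repair} consists of one
fact from every block.

A \emph{query} $q$ is a finite set of atoms with distinct relation names, that is, a
self-join-free Boolean conjunctive query. We identify an atom of $q$ with its relation
name, and write $t_p$ for the term of $q$ at position $p$. A \emph{valuation} maps
variables to constants and fixes constants. It is an \emph{embedding} of $q$ in $I$ if it
maps $q$ into $I$, and $I\models q$ means that an embedding exists. The problem $\cqa q$
asks whether all key-repairs of a database satisfy $q$. The class $\FO$ consists of
the problems defined by a first-order sentence, called a \emph{rewriting}. Hardness is
with respect to first-order reductions.

Let $\FD q$ be the set of functional dependencies $\key F\to\vars F$ for $F\in q$. A
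variable is \emph{fixed} if it is in the closure of $\emptyset$ under $\FD q$. Let
$F^{+,q}$ be the closure of $\key F$ under $\FD{q\setminus\{F\}}$. Two variables of a set
$X$ are \emph{connected in $q$ through $X$} if they are the ends of a sequence of one or
more variables of $X$ in which consecutive members share an atom of $q$. An atom $F$
\emph{attacks} an atom $G\neq F$ if a variable of $F$ and a variable of $G$ are connected
in $q$ through $\vars q\setminus F^{+,q}$. The attacks are the edges of the
\emph{attack graph}.

\begin{theorem}[\cite{KW17}]\label{thm:kw}
If the attack graph of a query $q$ is acyclic, then $\cqa q$ has a first-order
rewriting, which can be computed from $q$. If it is cyclic, then some two atoms of $q$
attack each other.
\end{theorem}

\subsection{Foreign Keys}

A (unary) \emph{foreign key} has the form $p\to S$, where $p=(R,i)$ is a position and $S$
has key length~$1$. It requires that the value at $p$ of every $R$-fact be the key of
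some $S$-fact. We say that it \emph{leaves} $R$ and \emph{references} $S$. It is
\emph{weak} if $p$ is a key position, and \emph{strong} otherwise.

Let $\fk^*$ be the set of foreign keys implied by $\fk$. By~\cite{CFP}, it is obtained
from $\fk$ and the trivial foreign keys $(S,1)\to S$ by repeatedly composing $p\to S$ and
$(S,1)\to T$ into $p\to T$.

Throughout, $q$ is a query and $\fk$ is \emph{about} $q$: it mentions only relations of
$q$, and $q$ satisfies it when variables are read as distinct new constants. Thus, for
every position $p$ of $q$,
\begin{equation}\label{eq:about}
\text{if $p\to S$ is in $\fk^*$, then $S\in q$ and the key of $S$ is $t_p$.}
\end{equation}

The \emph{dependency graph} has an edge from $p$ to each position of $S$, for every
$p\to S$ in $\fk$. For a set $P$ of positions, $q_P$ is the set of atoms of $q$ having a
position that is in $P$ or reachable from $P$.

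\subsection{CQA for Primary and Foreign Keys}

An instance is \emph{consistent} if it is key-consistent and satisfies $\fk$. A
\emph{repair} of $\db$ is a consistent instance $\rep$ whose symmetric difference
$\db\oplus\rep$ is $\subseteq$-minimal among consistent instances. For any consistent
$\rep$, define
\[
\db^{\rep}:=\rep\cup\{A\in\db\mid A\text{ conflicts with no fact of }\rep\cap\db\}.
\]
The following lemma is the only place where we use the definition of a repair.

\begin{lemma}\label{lem:repair}
All repairs of $\db$ satisfy $q$ if and only if $\db^{\rep}\models q$ for every consistent
instance $\rep$.
\end{lemma}

\section{Block-Interference}\label{sec:bi}

Informally, positions are obedient if the query asks nothing of their values beyond
what the foreign keys guarantee.

\begin{definition}[Obedience \cite{HW}]
Let $P$ be a set of non-key positions of an atom $F\in q$, and let $F_P$ be $F$ with
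distinct new variables at the positions of $P$. The set $P$ is \emph{obedient} if every
instance that satisfies $\fk$ and $(q\setminus q_P)\cup\{F_P\}$ also satisfies $q$. An
atom is \emph{obedient} if the set of all its non-key positions is obedient, and
\emph{disobedient} otherwise.
\end{definition}

We use the following inductive counterpart.

\begin{definition}[Looseness]
The \emph{loose} positions form the least set of non-key positions of $q$ that is closed
under this rule:
\begin{quote}
$p$ is loose if $t_p$ is a variable and each of its other occurrences in $q$ is at a
position $(S,1)$ such that $p\to S$ is in $\fk^*$ and all non-key positions of $S$ are
loose.
\end{quote}
An atom is \emph{loose} if all its non-key positions are. If $p$ is loose and $p\to S$ is
in $\fk^*$, then $S$ is a \emph{child} of $p$, and of the atom that contains $p$.
\end{definition}

By~\eqref{eq:about}, the variable at a loose position occurs elsewhere exactly as the key
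of the children of that position. Children are loose. As the definition is inductive, no
atom is its own descendant.

\begin{theorem}\label{thm:loose}
A set of non-key positions of an atom of $q$ is obedient if and only if all its members
are loose. In particular, the obedient atoms are the loose atoms.
\end{theorem}

\begin{definition}[Block-interference \cite{HW}]\label{def:bi}
Let $p\to O$ be a strong foreign key in $\fk^*$ that leaves $N\in q$, and let $V$ be the
set of variables of $q\setminus\{N\}$ that are not fixed (in $q$). The foreign key is
\emph{block-interfering} if
\begin{enumerate}[label=(\arabic*),nosep]
\item $O$ is obedient;
\item $t_p$ is a variable in $V$; and
\item at least one of the following holds:
\begin{enumerate}[label=(3\alph*),nosep]
\item the set of non-key positions of $N$ other than $p$ is not obedient;
\item a variable of $\key N$ is connected to $t_p$ in $q\setminus\{N\}$ through $V$.
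\end{enumerate}
\end{enumerate}
If such a foreign key exists, then $(q,\fk)$ has \emph{block-interference}.
\end{definition}

\begin{example}
Take $q=\{N(\underline x,c,y),O(\underline y,w)\}$ from~\cite{HW}, with $c$ a constant and
$\fk=\{(N,3)\to O\}$. The position $(O,2)$ is loose, and therefore so is $(N,3)$. The
position $(N,2)$ is not, so the foreign key is block-interfering by~(3a).
\end{example}

\section{Main Theorem}\label{sec:main}

\begin{theorem}[{\cite[Theorem~12]{HW}}]\label{thm:main}
Let $q$ be a self-join-free Boolean conjunctive query and $\fk$ a set of unary foreign
keys about $q$. The problem $\cqa{q,\fk}$ is
\begin{enumerate}[nosep]
\item in $\FO$, with a rewriting computable from $q$ and $\fk$, if $q$ has an acyclic
attack graph and $(q,\fk)$ has no block-interference;
\item $\LOG$-hard, hence not in $\FO$, if $q$ has a cyclic attack graph;
\item $\NL$-hard, hence not in $\FO$, if $(q,\fk)$ has block-interference.
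\end{enumerate}
Each of the three conditions is decidable from $q$ and $\fk$.
\end{theorem}

Decidability follows from Theorem~\ref{thm:loose}, because the attack graph, the set
$\fk^*$, and the loose positions can all be computed. The three items are
Lemmas~\ref{lem:fo}, \ref{lem:l}, and~\ref{lem:nl}, respectively.

\section{\texorpdfstring{$\LOG$}{L}-Hardness}\label{sec:l}

\begin{lemma}\label{lem:l}
If the attack graph of $q$ is cyclic, then $\cqa{q,\fk}$ is $\LOG$-hard.
\end{lemma}

On databases that already satisfy $\fk$, the problems $\cqa{q,\fk}$ and $\cqa q$ coincide.
Every union of images of $q$ is such a database. It therefore suffices to carry out the
reduction of~\cite{KW17} with whole images of $q$, and no chase is needed.

\section{\texorpdfstring{$\NL$}{NL}-Hardness}\label{sec:nl}

\begin{lemma}\label{lem:nl}
If $(q,\fk)$ has block-interference, then $\cqa{q,\fk}$ is $\NL$-hard.
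\end{lemma}

As in~\cite{HW}, each vertex of a directed graph gets a copy of $q$, which lacks its
$O$-fact unless the vertex is the source. Each edge gives an alternative to the $N$-fact
of its tail, and this alternative refers to the $O$-fact of its head. To avoid satisfying
$q$, a repair must choose an edge out of the source, then an edge out of the vertex it
reaches, and so on forever.

\section{First-Order Rewritability}\label{sec:fo}

\begin{lemma}\label{lem:fo}
If $q$ has an acyclic attack graph and $(q,\fk)$ has no block-interference, then a
first-order rewriting of $\cqa{q,\fk}$ can be computed from $q$ and $\fk$.
\end{lemma}

The proof first reduces the obedient atoms to their keys, and then treats the
disobedient atoms one at a time.

\subsection{Replacing Obedient Atoms by Flags}

A \emph{root} is an obedient atom that is not a child of an obedient atom. For a root $O$,
let $\hO$ be an atom that consists of the key terms of $O$, over a new relation name whose
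positions are all key positions. Facts of these new relations are \emph{flags}. Put
\[
\hq:=\{F\in q\mid F\text{ is disobedient}\}\cup\{\hO\mid O\text{ is a root}\}.
\]
A variable at a non-key position of an obedient atom occurs elsewhere only in children of
that atom, and hence does not occur in $\hq$. This has two consequences.

First, by~\eqref{eq:about}, an obedient atom that is referenced in $\fk^*$ from a
disobedient atom is a root.

Second, the functional dependencies of obedient atoms never help to derive a variable of
$\hq$. So a variable of $\hq$ is fixed in $\hq$ if and only if it is fixed in $q$, and
$F^{+,\hq}=F^{+,q}\cap\vars{\hq}$ for disobedient $F$. Attacks in $\hq$ between disobedient
atoms are therefore attacks in $q$. The atoms $\hO$ attack nothing. Hence \emph{if $q$ has
an acyclic attack graph, then so has $\hq$}.

A fact of $\db$ in an obedient relation is \emph{supported} if, for every strong $p\to S$ in
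$\fk^*$ that leaves this relation, its value at $p$ is the key of a supported $S$-fact of
$\db$. This recursion passes from atoms to their children, so it unfolds into a first-order
formula. Let $\hdb$ consist of the facts of $\db$ in disobedient relations, and of a flag
$\hO(\vec a)$ for every root $O$ and every key $\vec a$ of a supported $O$-fact.

A fact in a disobedient relation \emph{raises} the flag $\hO(a)$ if it has the value $a$ at a
position $p$ such that $p\to O$ is in $\fk^*$ and $O$ is obedient. Let $\flags\sel$ be the set
of flags raised by the facts of a set~$\sel$. A \emph{choice} for an instance $I$ over the
relations of $\hq$ is a key-consistent set $\sel\subseteq I$ that contains no flags. Define
\[
I[\sel]:=\{A\in I\mid A\text{ conflicts with no fact of }\sel\}\cup\flags\sel .
\]
We call $I$ \emph{certain} if $I[\sel]\models\hq$ for every choice $\sel$.

\begin{lemma}\label{lem:flags}
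All repairs of $\db$ satisfy $q$ if and only if $\hdb$ is certain.
\end{lemma}

\subsection{Deleting Blocks and Raising Flags}

Assume the hypotheses of Lemma~\ref{lem:fo}, and list the disobedient atoms as follows. As
long as possible, append one whose key variables all occur in atoms already listed. Call the
atoms listed in this way \emph{rigid}; their variables are exactly the fixed variables of
$\hq$. Then append the others in a topological order of the attack graph of $\hq$, with
attackers first.

A disobedient atom $F$ is \emph{closed} in $I$ if $I$ contains every flag raised by its
$F$-facts. A fact is \emph{relevant} in $I$ if it is in the image of an embedding of $\hq$ in
$I$. To \emph{process} $F$ is to
\begin{enumerate}[nosep]
\item delete the $F$-blocks that contain no relevant fact, and then
\item add all flags raised by the remaining $F$-facts.
\end{enumerate}

\begin{lemma}\label{lem:step}
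Under the hypotheses of Lemma~\ref{lem:fo}, let all atoms listed before $F$ be closed in $I$,
and let $I'$ result from $I$ by processing $F$. Then $I$ is certain if and only if $I'$ is
certain.
\end{lemma}

Once all atoms have been processed, no choice can raise a new flag, and the rewriting of
$\cqa{\hq}$ gives the answer.

\begin{example}
In the example of the introduction, $N$ is the only disobedient atom, and the facts of $O$ and
$T$ serve as flags. Processing $N$ keeps the blocks with a value in both $O$ and $T$, and adds
all values of these blocks to $O$. Composing this with the primary-key rewriting gives
\[
\exists x\,\bigl(\exists y\,(N(\underline x,y)\wedge O(\underline y)\wedge T(\underline y))
\wedge\forall y\,(N(\underline x,y)\rightarrow T(\underline y))\bigr).
\]
\end{example}

\section{Discussion}\label{sec:disc}

The proof gives all rewritings in Theorem~\ref{thm:main} a common form: the primary-key
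rewriting of $\hq$, evaluated after one projection and at most $|q|$ processing steps. The
absence of block-interference is used once, in Step~3 of the proof of Lemma~\ref{lem:step}.

We have kept the assumptions of~\cite{HW} that foreign keys are unary and about the query, and
we have not addressed the exact complexity of the problems outside $\FO$. Lemma~\ref{lem:flags}
may help with the latter question, since it holds also in the presence of attack cycles and
block-interference, and its reformulation involves no invented values.

\appendix

\section{Helping Notions and Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
\framebox{$\Rightarrow$} Given a consistent $\rep$, take a repair $\rep'$ with
$\db\oplus\rep'\subseteq\db\oplus\rep$. Then $\rep\cap\db\subseteq\rep'\subseteq\rep\cup\db$.
As $\rep'$ has no conflicts, $\rep'\subseteq\db^\rep$, and so $\db^\rep\models q$.

\framebox{$\Leftarrow$} Let $\rep$ be a repair and let $\theta$ embed $q$ in $\db^\rep$. Obtain
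$\rep'$ from $\rep$ by adding $\theta(q)$ and removing the facts that conflict with it. Both
$\rep$ and $\theta(q)$ are consistent and no key is lost, so $\rep'$ is consistent. By the
definition of $\db^\rep$, the new facts are in $\db$ and the removed facts are not. Minimality
gives $\rep'=\rep$, and so $\rep\models q$.
\end{proof}

Next we define the chase. Let $m$ exceed the number of positions of $q$. For each non-key
position $p$ of $q$ and each $\ell\in\mathbb Z/m\mathbb Z$, take a new constant $\bot_{p,\ell}$,
called a \emph{null} of \emph{level} $\ell$. All other constants have level $0$. If $S\in q$ has
arity $n$ and key length $1$, and $a$ has level $\ell$, then the \emph{default fact} for $S$ and
$a$ is
\[
\delta(S,a):=S(\underline a,\bot_{(S,2),\ell+1},\dots,\bot_{(S,n),\ell+1}).
\]
The \emph{completion} of an instance is obtained by adding $\delta(S,a)$ whenever $\fk$ requires
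an $S$-fact with key $a$ and there is none. This terminates, as there are finitely many nulls.
The completion satisfies $\fk$ and has no new conflicts.

An instance is \emph{tidy} if
\begin{enumerate}[label=(T\arabic*),nosep]
\item a null at a non-key position $p$ is always of the form $\bot_{p,\ell}$; and
\item a fact with a null in its key is always of the form $\delta(S,\bot_{p,\ell})$ with
$p\to S$ in $\fk^*$.
\end{enumerate}
Subsets and unions of tidy instances are tidy. So are their completions, because $\fk^*$ is
closed under composition.

\begin{lemma}\label{lem:null}
Let $\theta$ embed $q$ in a tidy instance, and let $p$ be a non-key position. If $\theta(t_p)$ is
a null, then $p$ is loose.
\end{lemma}
\begin{proof}
By (T1), $\theta(t_p)=\bot_{p,\ell}$ for some $\ell$. So $t_p$ is a variable, and by (T1) it
occurs at no other non-key position. By (T2), each of its other occurrences is as the key of an
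atom $S$ with $p\to S$ in $\fk^*$ and $\theta(S)=\delta(S,\bot_{p,\ell})$. If $p$ is not loose,
then one such $S$ has a non-key position $p'$ that is not loose, and $\theta(t_{p'})$ is a null of
level $\ell+1$. Repeating the argument yields $m$ positions whose values have $m$ different
levels. But $q$ has fewer than $m$ positions.
\end{proof}

\begin{lemma}\label{lem:fill}
Let $Q$ be a set of loose atoms that is closed under children, and let $J$ be an instance that
satisfies the strong foreign keys of $\fk^*$ leaving atoms of $Q$. Let $\theta$ be a valuation of
$\vars q$ such that $\theta(S)$ is key-equal to a fact of $J$ for every $S\in Q$ that is not a
child of an atom of $Q$. Then $\theta$ can be modified so that $\theta(Q)\subseteq J$, without
changing $\theta(H)$ for $H\in q\setminus Q$.
\end{lemma}
\begin{proof}
Go through $Q$, parents before children. When $S$ is reached, $\theta(S)$ is key-equal to some
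$B\in J$, either by assumption or because its parent has been mapped into $J$. The non-key terms
of $S$ are distinct variables that occur elsewhere only in children of $S$. Redefine $\theta$ on
them so that $\theta(S)=B$.
\end{proof}

\section{Proofs for Section~\ref{sec:bi}}

\begin{proof}[Proof of Theorem~\ref{thm:loose}]
The empty set is obedient. Let $P$ be a nonempty set of non-key positions of $F\in q$, so that
$F\in q_P$.

\framebox{$\Rightarrow$} Take an image of $q$ without nulls. In its $F$-fact, put $\bot_{p,0}$ at
each $p\in P$, and let $J$ be the completion of the result. Then $J$ is tidy and satisfies $\fk$
and $(q\setminus q_P)\cup\{F_P\}$. By obedience, $J\models q$. Every $F$-fact of $J$ has nulls at
all positions of $P$, so these are loose by Lemma~\ref{lem:null}.

\framebox{$\Leftarrow$} Let $Q$ consist of the children of the positions in $P$ and their
descendants. Then $F\notin Q$. A foreign key that leaves $S\in Q$ references an atom of $Q$: a
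strong one references a child of $S$, and a weak one composes with the foreign key that put $S$
in $Q$. Hence $q_P\subseteq Q\cup\{F\}$.

Let $J$ satisfy $\fk$ and $(q\setminus q_P)\cup\{F_P\}$. Each $t_p$ with $p\in P$ is a variable
that occurs only once in $q\setminus Q$, so some valuation $\theta$ of $\vars q$ maps all of
$q\setminus Q$, including $F$, into $J$. Since $J\models\fk^*$, the fact $\theta(S)$ is key-equal
to a fact of $J$ for each child $S$ of a position in $P$. Lemma~\ref{lem:fill} gives $J\models q$.
\end{proof}

\section{Proofs for Section~\ref{sec:l}}

\begin{proof}[Proof of Lemma~\ref{lem:l}]
For consistent $\rep$, the instance $\db^\rep$ includes a key-repair of $\db$. If
$\db\models\fk$, then moreover every key-repair $\rep$ is consistent and has $\db^\rep=\rep$. By
Lemma~\ref{lem:repair}, the problems $\cqa{q,\fk}$ and $\cqa q$ thus agree on databases that
satisfy $\fk$.

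By Theorem~\ref{thm:kw}, two atoms $F$ and $G$ attack each other. Write $F^+$ and $G^+$ for
$F^{+,q}$ and $G^{+,q}$. Take a bipartite graph without isolated vertices. For each edge
$e=(a,b)$, with left end $a$ and right end~$b$, put
\[
\theta_e(x):=\begin{cases}
0&\text{if }x\in F^+\cap G^+,\\
a&\text{if }x\in F^+\setminus G^+,\\
b&\text{if }x\in G^+\setminus F^+,\\
e&\text{otherwise,}
\end{cases}
\qquad\text{and let}\quad \db:=\bigcup_e\theta_e(q).
\]
This database satisfies $\fk$. For $e\ne e'$, the set of variables on which $\theta_e$ and
$\theta_{e'}$ agree is $F^+$ if the edges share their left end, $G^+$ if they share their right
end, and $F^+\cap G^+$ otherwise. These sets are closed under $\FD{q\setminus\{F,G\}}$, so only
$F$ and $G$ have conflicts. We have $\vars F\not\subseteq F^+$, because $F$ attacks $G$. We also
have $\key F\not\subseteq G^+$, since otherwise $\vars F\subseteq G^+$ and $G$ would not attack
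$F$. Thus the facts $\theta_e(F)$ are pairwise distinct, and they form one block for each left
vertex. The same holds for $G$ and the right vertices. A key-repair therefore amounts to letting
every vertex pick an incident edge.

If both ends of some $e$ pick it, then $\theta_e$ embeds $q$ in the key-repair. Conversely, an
embedding in the key-repair maps each atom $H$ to $\theta_{e_H}(H)$ for some edge $e_H$. If $H$
and $H'$ share a variable outside $F^+$, then $e_H$ and $e_{H'}$ have the same right end. Since
$F$ attacks $G$, the edges $e_F$ and $e_G$ have the same right end. By symmetry they have the
same left end, so this edge is picked twice. The vertices can pick distinct edges exactly when
every component has a cycle: a tree has too few edges, and otherwise one orients a cycle and
lets the other vertices point towards it. So $\db$ is a ``no''-instance if and only if every
component has a cycle.

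Deciding whether a vertex $u$ precedes another vertex $v$ on a directed path, given by its edges,
is $\LOG$-complete under first-order reductions~\cite{Ete}. Extend the path by two vertices at its
end, delete the edge leaving $u$, and forget directions. Attach a triangle to each of $u$ and $v$,
and subdivide all edges. The result is bipartite and has no isolated vertices. Both of its
components have a cycle if and only if $u$ precedes $v$. As $\LOG$ is closed under complement, the
lemma follows.
\end{proof}

\section{Proofs for Section~\ref{sec:nl}}

\begin{proof}[Proof of Lemma~\ref{lem:nl}]
Reachability from a vertex $u_0$ to a different vertex $u_1$ in a directed acyclic graph is
$\NL$-complete, and $\NL$ is closed under complement (see~\cite{Imm}). After adding the edge
$(u_1,u_0)$, the question becomes whether an infinite walk starts at $u_0$, in a graph without
loops. We reduce this question to the complement of $\cqa{q,\fk}$.

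Let $p\to O$, leaving $N$, be block-interfering, and let $y:=t_p$. Then $O\neq N$, for otherwise
this loose atom would be its own child. Let $P$ be the set of positions in~(3a) if (3a) holds, and
let $P:=\emptyset$ otherwise. For each vertex $u$, put $\theta_u(x):=0$ if $x$ is fixed, and
$\theta_u(x):=(x,u)$ otherwise. For each edge $(u,v)$, obtain $A_{uv}$ from $\theta_u(N)$ by putting
$(y,v)$ at $p$, and $\bot_{p',0}$ at every $p'\in P$. The database
\[
\db:=\{\theta_{u_0}(O)\}\cup\bigcup_u\theta_u(q\setminus\{O\})\cup
\{A_{uv}\mid(u,v)\text{ is an edge}\}
\]
is tidy and first-order definable from the graph.

If $\theta_u(H)$ and $\theta_v(H)$ are key-equal for $u\ne v$, then the variables of $\key H$, and
hence all variables of $H$, are fixed. In that case the two facts are equal, and $H\neq N$ because
$y$ is not fixed. So only $N$ has conflicts, and the block of $\theta_u(N)$ consists of this fact
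and the facts $A_{uv}$.

\step{A ``no''-instance gives an infinite walk.}
By Lemma~\ref{lem:repair}, take a consistent $\rep$ with $\db^\rep\not\models q$. Call $u$
\emph{active} if $u=u_0$ or $\rep$ has an $O$-fact with key $(y,u)$. Suppose that $u$ is active and
that $\rep$ contains no $A_{uv}$. Then $\theta_u(q)\cap\db\subseteq\db^\rep$. If $u=u_0$, this gives
$\db^\rep\models q$. Otherwise we get $\db^\rep\models q$ from Lemma~\ref{lem:fill}, applied to
$\theta_u$ with $J=\rep$ and with $Q$ consisting of $O$ and its descendants. So $\rep$ contains some
$A_{uv}$ for every active $u$, and then $v$ is active because $\rep$ satisfies $p\to O$. This yields
an infinite walk from $u_0$.

\step{An infinite walk gives a ``no''-instance.}
Let $U\ni u_0$ be the set of vertices at which an infinite walk starts. For $u\in U$, pick a
successor $u'\in U$. Let $\rep$ be the completion of the key-consistent instance
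\[
\bigcup_{u\in U}\bigl(\theta_u(q\setminus\{N\})\cup\{A_{uu'}\}\bigr).
\]
This instance has a fact key-equal to $\theta_u(H)$ for all $u\in U$ and $H\in q$. So
by~\eqref{eq:about}, the completion adds only facts whose key is a null. Suppose that $\gamma$
embeds $q$ in the tidy instance $\db^\rep$. Then $\gamma(N)$ is not of the form $\theta_u(N)$: for
$u\in U$ this fact conflicts with $A_{uu'}\in\rep\cap\db$, and for $u\notin U$ no $O$-fact has key
$(y,u)$. So $\gamma(N)$ is some $A_{uv}$ or a default fact.

In either case $\gamma(N)$ has nulls at all positions of $P$, so $P$ is obedient by
Lemma~\ref{lem:null} and Theorem~\ref{thm:loose}. Hence (3a) fails and (3b) holds. Then
$P=\emptyset$, no nulls occur, and the completion has added nothing. Thus $\gamma(N)=A_{uv}$, and the
key variable $x$ given by~(3b) has $\gamma(x)=(x,u)$, whereas $\gamma(y)=(y,v)$. Every atom $H\ne N$
is mapped to some $\theta_w(H)$, so the values of its non-fixed variables all have the same second
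component. By~(3b), $u=v$, although the graph has no loops. So $\db^\rep\not\models q$, and
Lemma~\ref{lem:repair} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:fo}}

\subsection{Proof of Lemma~\ref{lem:flags}}

\begin{proof}
We use Lemma~\ref{lem:repair} in both directions.

\framebox{$\Leftarrow$} Let $\rep$ be consistent, and let $\sel$ consist of the facts of
$\rep\cap\db$ in disobedient relations. Take an embedding $\theta$ of $\hq$ in $\hdb[\sel]$, and
extend it arbitrarily to $\vars q$. It maps the disobedient atoms into $\db^\rep$.

Let $J\subseteq\db^\rep$ consist of $\rep$ and of those supported facts of $\db$ that lie in
$\db^\rep$. Every supported fact is key-equal to a fact of $J$. Hence $J$ satisfies the strong foreign
keys of $\fk^*$ that leave obedient atoms. For a root $O$, the flag $\theta(\hO)$ comes from a supported
fact or is raised by a fact of $\rep$. In both cases $\theta(O)$ is key-equal to a fact of $J$.
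Lemma~\ref{lem:fill}, with $Q$ the set of all obedient atoms, gives $\db^\rep\models q$.

\framebox{$\Rightarrow$} Let $\sel$ be a choice for $\hdb$, and let $\rep$ be its completion, with nulls
that do not occur in $\db$. Then $\rep$ is consistent, so some $\theta$ embeds $q$ in $\db^\rep$. This
instance is tidy, its facts outside $\db$ are default facts, and none of its facts conflicts with a fact
of $\sel$. By Lemma~\ref{lem:null}, $\theta$ maps every disobedient atom into $\db$, and hence into
$\hdb[\sel]$. It remains to show that $\theta(\hO)\in\hdb[\sel]$ for every root $O$. We first note:
\begin{itemize}
\item[$(*)$] If $\theta(S)\notin\db$ and its key is not a null, then $S$ is a root and
$\theta(\widehat S)\in\flags\sel$.
\end{itemize}
Indeed, $S$ is obedient, and the completion has copied the key of $\theta(S)$ from a fact of $\sel$
along a chain of foreign keys whose composition is in $\fk^*$.

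Suppose $\theta(O)\notin\db$. If its key were a null, then (T2) would give a strong foreign key $p\to O$
in $\fk^*$. By~\eqref{eq:about}, the image of the atom containing $p$ would contain that null. This atom
would be obedient and have the root $O$ as a child, which is impossible. So $(*)$ applies to $O$.

Suppose $\theta(O)\in\db$. If an obedient atom is mapped into $\db$, then by $(*)$ so are its children,
since they are not roots and their keys are not mapped to nulls. By induction from children to parents,
$\theta(O)$ is supported. Hence $\theta(\hO)\in\hdb$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We use two observations. By~\eqref{eq:about}, an image of $\hq$ contains every flag that its facts raise.
Further, $I[\sel]$ does not grow when we enlarge a choice $\sel$ by facts that raise only flags of~$I$.

\framebox{$\Leftarrow$} Let $\sel$ be a choice for $I$. By adding relevant facts, we may assume that
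$\sel$ meets every $F$-block of $I'$. Let $\theta$ embed $\hq$ in $I'[\sel\cap I']$. Then
$\theta(F)\in\sel$. If a flag $\theta(\hO)$ lies in $I'\setminus I$, then $O$ is referenced in $\fk^*$ from
$F$, so $\theta(F)$ raises this flag by~\eqref{eq:about}. Hence $\theta$ embeds $\hq$ in $I[\sel]$.

\framebox{$\Rightarrow$} Let $I$ be certain, and let $I^-$ be $I$ without the deleted blocks. Adding flags
preserves certainty, so it suffices to show that $I^-$ is certain. Suppose that
\[
I^-[\sel]\not\models\hq
\]
for some choice $\sel$ for $I^-$. The atoms before $F$ are closed, so we may assume that $\sel$ meets all
their blocks. Take $\sel$ to be $\subseteq$-minimal with these two properties, and let
$\sel_0\subseteq\sel$ consist of its facts in the relations before $F$.

We shall obtain embeddings $\nu$, $\theta$, and $\mu$ from choices that include $\sel_0$. Each maps the
atoms before $F$ into the key-consistent set $\sel_0$. By induction along the list, all three therefore
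agree on the rigid atoms before $F$.

\step{Step 1: a new flag.}
Since $I$ is certain, there are embeddings $\nu$ of $\hq$ in $I[\sel_0]\subseteq I$, and $\theta$ of $\hq$
in $I[\sel]$. As $\theta$ is not an embedding in $I^-[\sel]$, the block of $\theta(F)$ was deleted. The
block of the relevant fact $\nu(F)$ was not. So $\nu$ and $\theta$ differ on $\key F$, and $F$ is not rigid.
Consequently all rigid atoms come before $F$, and \emph{the three embeddings agree on all fixed variables}.

Since $\theta(F)$ is not relevant in $I$, some flag $\theta(\hO)$ lies in $\flags\sel\setminus I$. Let $y$
be the only term of $\hO$. From $\nu(\hO)\in I$ we get $\nu(y)\neq\theta(y)$, so $y$ is a variable that is
not fixed.

\step{Step 2: withdrawing the flag.}
Obtain $\sel'$ from $\sel$ by removing all facts that raise $\theta(\hO)$. The atoms before $F$ are closed,
so $\sel_0\subseteq\sel'\subsetneq\sel$. By minimality, some $\mu$ embeds $\hq$ in $I^-[\sel']$. This
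instance lacks $\theta(\hO)$, so $\mu(y)\neq\theta(y)$.

Call an atom $N\in\hq$ \emph{bad} if $\mu(N)\notin I^-[\sel]$. There is a bad atom; let $N$ be any one.
Since $\flags{\sel'}\subseteq\flags\sel$, the fact $\mu(N)$ is not a flag, and it conflicts with some
$A\in\sel\setminus\sel'$. This fact $A$ raises $\theta(\hO)$. So $N$ has a position $p$ such that $p\to O$
is in $\fk^*$, $t_p=y$, and $A$ has the value $\theta(y)$ at $p$. The key-equal fact $\mu(N)$ has the value
$\mu(y)\neq\theta(y)$ there. Hence $p\to O$ is strong.

\step{Step 3: the bad atom separates the query.}
The foreign key $p\to O$ satisfies (1) and (2) of Definition~\ref{def:bi}. As there is no
block-interference, (3a) and (3b) both fail.

Let $Y$ be the set of variables connected to $y$ in $\hq\setminus\{N\}$ through non-fixed variables. Since
(3b) fails, $Y\cap\key N=\emptyset$. If an atom $H\neq N$ of $\hq$ meets $Y$, then each variable of $H$ is in
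$Y$ or fixed. In that case $\key H$ meets $Y$ too, since otherwise all variables of $H$ would be fixed. So no
variable of $Y$ can be derived from $\key N$ without $N$; that is, $Y\cap N^{+,\hq}=\emptyset$. Therefore
$N$ attacks, in $\hq$, every other atom that meets $Y$. We draw two conclusions.
\begin{enumerate}[label=(\roman*)]
\item \emph{$N$ is the only bad atom.} The argument so far applies to every bad atom. Two of them would both
contain $y$, and would thus attack each other.
\item \emph{If $F\ne N$, then $F$ does not meet $Y$.} The fact $A$ shows that $N$ is not closed in $I$, so $N$
comes after the non-rigid atom $F$. Hence $N$ does not attack $F$.
\end{enumerate}

Since (3a) fails, the non-key positions of $N$ other than $p$ are loose. Let $W$ be the set of variables at
these positions. Each $w\in W$ occurs once in $N$, and elsewhere in $\hq$ only in atoms $\widehat S(w)$, where
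$S$ is a child of its position. In particular, $W\cap Y=\emptyset$.

\step{Step 4: gluing.}
Let $\gamma$ take its values on $W$ from $A$, agree with $\theta$ on $Y$, and agree with $\mu$ elsewhere. We
check that $\gamma(H)\in I^-[\sel]$ for every $H\in\hq$.
\begin{itemize}
\item If $H=N$, then $\gamma(N)$ has the key of $\mu(N)$, the value $\theta(y)$ at $p$, and the values of $A$
at the other positions. So $\gamma(N)=A\in\sel$.
\item If $H\neq N$ meets $W$, then $\gamma(H)$ is a flag raised by $A$.
\item If $H\neq N$ meets $Y$, then $\gamma(H)=\theta(H)\in I[\sel]$, because $\theta$ and $\mu$ agree on fixed
variables. By~(ii), $H\neq F$, so this fact was not deleted.
\item Otherwise $\gamma(H)=\mu(H)$, which is in $I^-[\sel]$ by~(i).
\end{itemize}
This contradicts $I^-[\sel]\not\models\hq$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fo}}

\begin{proof}
Starting from $\hdb$, process the disobedient atoms in the order of the list, and call the result $I$.
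Processing an atom makes it closed. It then stays closed, because later steps add only flags and delete none.
By Lemmas~\ref{lem:flags} and~\ref{lem:step}, all repairs of $\db$ satisfy $q$ if and only if $I$ is certain.

All disobedient atoms are closed in $I$. So every key-repair of $I$ equals $I[\sel]$, where $\sel$ is its set
of non-flag facts. Conversely, every $I[\sel]$ includes a key-repair. Hence $I$ is certain if and only if it is
a ``yes''-instance of $\cqa{\hq}$.

The attack graph of $\hq$ is acyclic, so Theorem~\ref{thm:kw} provides a rewriting of $\cqa{\hq}$. The map
$\db\mapsto\hdb$ and the processing steps are defined by first-order formulas that can be computed from $q$ and
$\fk$. Composing them with this rewriting gives a rewriting of $\cqa{q,\fk}$.
\end{proof}

\end{document}
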